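\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}

\title{\Large \sc A Short Proof for a Counterintuitive Inventory Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Helmes, Stockbridge and Zhu constructed an ordering policy for a drifted Brownian motion inventory model whose long-term average cost is finite and whose average expected occupation measures are tight, although its average expected ordering measures are not tight. Their proof develops a strong law, a renewal theorem and a Wald-type estimate for cycles that are not identically distributed. This note proves the same theorem, for the same model and policy, from a deterministic count of the orders and one application of It\^o's formula. The argument also lowers their bound on the average cost from $3k_1+5$ to $2k_1+4$, where $k_1$ is the fixed cost of an order.
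\end{abstract}

\section{Introduction}

This note gives a short proof of the main theorem of \citet{hsz:example}. That theorem concerns an inventory which is initially empty and faces the cumulative demand $D(t)=t-W(t)$, where $W$ is a standard Brownian motion. Under a policy $(\tau,Y)=\{(\tau_k,Y_k):k\in\NN\}$, an order of size $Y_k\ge0$ is placed at time $\tau_k$. The quantity ordered by time $t$ and the inventory level are then
\begin{equation}\label{dyn}
Q(t)=\sum_{k:\,\tau_k\le t}Y_k \qquad\mbox{and}\qquad X(t)=Q(t)-D(t),
\end{equation}
with $X(0-)=0$. Let $\Xi_k\in\overline{\cal R}=\{(y,z)\in\RR^2:y\le z\}$ be the pair of levels just before and just after order $k$. Orders that share a time are carried out one after another, so an order of size $0$ gives a point on the diagonal.

The holding cost rate is $c_0(x)=2|x|$. The ordering cost is $c_1(y,z)=k_1+(z-y)$, and the fixed cost $k_1>0$ is charged even for an order of size $0$. The long-term average cost is
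\[
J_0(\tau,Y)=\limsup_{t\to\infty}\frac1t\,\EE\bigg[\int_0^t c_0(X(s))\,ds+\sum_{k:\,\tau_k\le t}c_1(\Xi_k)\bigg].
\]
For $t>0$, the average expected occupation measure on $\RR$ and the average expected ordering measure on $\overline{\cal R}$ are
\begin{equation}\label{measures}
\mu_{0,t}(\Gamma)=\frac1t\,\EE\bigg[\int_0^t I_\Gamma(X(s))\,ds\bigg],\qquad
\mu_{1,t}(\Gamma)=\frac1t\,\EE\bigg[\sum_{k:\,\tau_k\le t}I_\Gamma(\Xi_k)\bigg].
\end{equation}

These measures underlie the weak convergence treatment of $(s,S)$ policies in \citet{hsz:weak}. Finite cost forces $\{\mu_{0,t}\}$ to be tight as $t\to\infty$, and one might expect the same of $\{\mu_{1,t}\}$. Theorem~3.2 of \citet{hsz:example} refutes this with an explicit policy. Its proof, also presented in Appendix~C of \citet{hsz:weak}, follows the random times between orders. It finds their means and variances from a Laplace transform, applies Kolmogorov's strong law, derives a renewal theorem by uniform integrability, and sums the expected holding costs of the cycles by a Wald-type argument.

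The proof below needs no information about the distribution of these times. It\^o's formula for $(X-1)^2$ involves the orders only through the sum of the terms $Y_k^2-2Y_k$. These terms are not bounded above, but for the policy in question all of their partial sums are negative. The resulting inequality controls both the holding cost and $\EE[Q(t)]$, and the rest is counting.

The policy, the idea of tracking its orders of size $0$, and the passage from holding costs to tightness of $\{\mu_{0,t}\}$ are due to \citet{hsz:example}. Bounding average costs with a test function is a standard technique; see \citet{mt:93} and \citet{gz:08} for Markov processes, and \citet{dy:13} for Brownian inventory models. Indeed $(x-1)^2=g_0(x)-3\zeta(x)+1$, where $g_0(x)=x^2+x$ and $\zeta(x)=x$ are the functions that \citet{hsz:weak} combine to obtain lower bounds on the cost. What is added here is the observation that, for an upper bound, the jumps of this function need only be controlled cumulatively.

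Section~\ref{sec:det} defines the policy and counts its orders along a fixed demand path. Section~\ref{sec:bm} proves the theorem.

\section{Deterministic Demand Paths}\label{sec:det}

In this section $D$ is any continuous function with $D(0)=0$ and $D(t)\to\infty$ as $t\to\infty$. The following is Definition~3.1 of \citet{hsz:example}, written with a single index.

\begin{defn}[{\em The Policy} $(\tau,Y)$]\label{policy}
The deterministic sequence $Y_1,Y_2,\ldots$ is formed by listing cycles $i=1,2,\ldots$ in turn. Cycle $i$ consists of
\begin{itemize}
\item $2^{i-1}$ \emph{unit} orders, of size $1$;
\item then one \emph{large} order, of size $2^{(i-1)/2}$ (called large even when $i=1$);
\item then $2^{i-1}$ \emph{null} orders, of size $0$.
\end{itemize}
A unit or large order is placed as soon as the stock is exhausted, and the null orders follow their large order immediately. That is,
\[
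\tau_k=\begin{cases}
\inf\{t\ge0: D(t)=Y_1+\cdots+Y_{k-1}\}, & Y_k>0,\\
\tau_{k-1}, & Y_k=0.
\end{cases}
\]
\end{defn}

Thus $\tau_1=0$ and every $\tau_k$ is finite. Also $\tau_k\to\infty$, since $D$ is bounded on bounded intervals. The next order is placed when $D$ reaches the quantity already ordered, so $X\ge0$ at all times and $\Xi_k=(0,Y_k)$ whenever $Y_k>0$. Each null order of cycle $i$ has $\Xi_k=(2^{(i-1)/2},2^{(i-1)/2})$.

Let $N(t)$ be the number of orders placed in $[0,t]$, and let $Z(t)$ be the number of null orders among them.

\begin{lem}\label{count}
Under the policy of Definition~\ref{policy}, for every $t\ge0$,
\begin{gather}
\sum_{k:\,\tau_k\le t}Y_k^2\;\le\;N(t)\;\le\;2Q(t)-1, \label{upper}\\
2Z(t)\;\ge\;Q(t)-1-3\sqrt{Q(t)}. \label{lower}
\end{gather}
\end{lem}

\begin{proof}
Fix $t$ and omit it from the notation. Suppose that $u$ unit orders and $n$ large orders have been placed, the latter having total size $\ell$. Then $Z=\sum_{i=1}^n2^{i-1}=2^n-1$, which is also the sum of the squared sizes of the large orders. Hence
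\[
Q=u+\ell,\qquad N=u+n+Z,\qquad \sum_{k:\,\tau_k\le t}Y_k^2=u+Z\le N.
\]
All unit orders of the first $n$ cycles have been placed, and none beyond cycle $n+1$. Using this, and summing the geometric series for $\ell$, we get
\[
Z\le u\le 2Z+1,\qquad n\le\ell=\frac{\sqrt{Z+1}-1}{\sqrt2-1}\le3\sqrt Z\le3\sqrt Q.
\]
These give $Q\le2Z+1+3\sqrt Q$, which is \eqref{lower}. They also give $2Q-N\ge(u-Z)+n$. The right-hand side is at least $1$ if $n\ge1$, and it equals $u\ge1$ if $n=0$. This proves \eqref{upper}.
\end{proof}

\section{Drifted Brownian Motion Demand}\label{sec:bm}

Now let $D(t)=t-W(t)$. Almost every path of $D$ is of the kind considered in Section~\ref{sec:det}. The $\tau_k$ are hitting times of fixed levels, so they are stopping times and $X$ is adapted.

\begin{thm}\label{main}
For the drifted Brownian motion model with $c_0(x)=2|x|$ and $c_1(y,z)=k_1+(z-y)$, the policy of Definition~\ref{policy} and its measures \eqref{measures} satisfy the following.
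\begin{description}
\item[(a)] $J_0(\tau,Y)\le2k_1+4<\infty$.
\item[(b)] The family $\{\mu_{0,t}:t>0\}$ is tight.
\item[(c)] The family $\{\mu_{1,t}:t>0\}$ is not tight. In fact, $\liminf_{t\to\infty}\mu_{1,t}(\Gamma^c)\ge\frac12$ for every compact set $\Gamma\subset\overline{\cal R}$.
\end{description}
\end{thm}

\begin{proof}
Proposition~\ref{holding} below bounds the average holding cost by $3$ and proves (b). Proposition~\ref{ordering} bounds the long-term average ordering cost by $2k_1+1$ and proves (c). Adding the two bounds gives (a).
\end{proof}

We begin with the holding costs.

\begin{prop}\label{holding}
In the setting of Theorem~\ref{main}, for every $t>0$,
\begin{equation}\label{key}
\EE\big[(X(t)-1)^2\big]+\EE\bigg[\int_0^t c_0(X(s))\,ds\bigg]\le3t.
\end{equation}
Consequently $\mu_{0,t}([-r,r]^c)\le 3/(2r)$ for all $t,r>0$.
\end{prop}

\begin{proof}
The process $(X-1)^2$ equals $1$ before the first order. Between orders, It\^o's formula gives
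\[
d(X-1)^2=(3-2X)\,dt+2(X-1)\,dW.
\]
Order $k$ changes $(X-1)^2$ by $Y_k^2-2Y_k$, since either $Y_k=0$ or the order moves $X$ from $0$ to $Y_k$. Moreover $2X=c_0(X)$, because $X\ge0$. Writing $M(t)=2\int_0^t(X(s)-1)\,dW(s)$ and using \eqref{upper}, we obtain
\begin{align*}
(X(t)-1)^2+\int_0^t c_0(X(s))\,ds
&=3t+M(t)+\bigg(1+\sum_{k:\,\tau_k\le t}Y_k^2-2Q(t)\bigg)\\
&\le 3t+M(t).
\end{align*}
The paths of $X$ are locally bounded, so $M$ is a continuous local martingale. Let $\rho_j\uparrow\infty$ be a localizing sequence. By the last display the variables $3(t\wedge\rho_j)+M(t\wedge\rho_j)$ are nonnegative, and their means are at most $3t$. Fatou's lemma gives $\EE[3t+M(t)]\le3t$, which proves \eqref{key}.

Finally, \eqref{key} implies $\int c_0\,d\mu_{0,t}\le3$. Since $c_0>2r$ outside $[-r,r]$, the last assertion is Markov's inequality.
\end{proof}

The first term in \eqref{key} determines the rate at which stock is ordered, and Lemma~\ref{count} turns this rate into the remaining assertions.

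\begin{prop}\label{ordering}
In the setting of Theorem~\ref{main}, for every compact set $\Gamma\subset\overline{\cal R}$,
\[
\limsup_{t\to\infty}\int c_1\,d\mu_{1,t}\le2k_1+1
\qquad\mbox{and}\qquad
\liminf_{t\to\infty}\mu_{1,t}(\Gamma^c)\ge\tfrac12 .
\]
\end{prop}

\begin{proof}
By \eqref{key} and Jensen's inequality, $0\le\EE[X(t)]\le1+\sqrt{3t}$. By \eqref{dyn}, $\EE[Q(t)]=t+\EE[X(t)]$. Therefore
\begin{equation}\label{rate}
\lim_{t\to\infty}\EE[Q(t)]/t=1.
\end{equation}
The orders placed in $[0,t]$ cost $k_1N(t)+Q(t)$, which is at most $(2k_1+1)Q(t)$ by \eqref{upper}. The first claim follows from \eqref{rate}.

The set $\Gamma$ contains only finitely many of the points $(2^{(i-1)/2},2^{(i-1)/2})$. So the number of null orders with $\Xi_k\in\Gamma$ is a finite, non-random constant $C$. By \eqref{lower} and Jensen's inequality,
\[
\mu_{1,t}(\Gamma^c)\ge\frac{\EE[Z(t)]-C}{t}
\ge\frac{\EE[Q(t)]-1-3\sqrt{\EE[Q(t)]}-2C}{2t}.
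\]
The right-hand side tends to $\frac12$ by \eqref{rate}.
\end{proof}

\begin{rem}[Final Comments]
The same argument covers the constant demand example $D(t)=t$ in Section~2 of \citet{hsz:example}. In that case $M$ is absent and the chain rule gives \eqref{key} with $2t$ in place of $3t$. The proof of Proposition~\ref{ordering} is otherwise unchanged. Hence (b) and (c) hold, and the long-term average cost is at most $2k_1+3$. The almost sure limits of the holding cost announced in the closing remark of that paper are not part of its theorem and are not treated here.
\end{rem}

\begin{thebibliography}{9}

\bibitem[Dai and Yao(2013)]{dy:13}
J.~G. Dai and D.~Yao (2013).
Brownian inventory models with convex holding cost, Part 1: Average-optimal controls.
\emph{Stochastic Systems} {\bf 3}, 442--499.

\bibitem[Glynn and Zeevi(2008)]{gz:08}
P.~W. Glynn and A.~Zeevi (2008).
Bounding stationary expectations of Markov processes.
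In \emph{Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz}, Institute of Mathematical Statistics.

\bibitem[Helmes et~al.(2017a)]{hsz:example}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2017a).
A counterintuitive example in inventory management.
arXiv:1702.01046.

\bibitem[Helmes et~al.(2017b)]{hsz:weak}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2017b).
A weak convergence approach to inventory control using a long-term average criterion.
arXiv:1702.01041.

\bibitem[Meyn and Tweedie(1993)]{mt:93}
S.~P. Meyn and R.~L. Tweedie (1993).
Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes.
\emph{Advances in Applied Probability} {\bf 25}, 518--548.

\end{thebibliography}

\end{document}
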